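# Sharp approximation bounds for additive Pareto-mixture copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pareto-mixture copulas for spatial data multiply a random field by powers of one heavy-tailed factor, and sums of such terms have been proposed to make their tails more flexible. We determine how much flexibility $k$ terms can give. Each field is assumed to be centered Gaussian, or the exponential of a log-concave vector satisfying a moment condition. The error is the largest uniform distance between the $r$-variate margins of the limiting extreme-value copula and those of a target extreme-value copula at $d$ locations. For $2\le r\le d$ and $1\le k\le d/8$, we show that the best attainable error for the worst target is
$$\frac{\ln r}{\ln(r+k/\ln d)},$$
up to absolute constants. A small error $\epsilon$ therefore requires $r^{\Theta(1/\epsilon)}\ln d$ terms, until this number reaches order $d$. Constant fields attain the rate, so spatial correlation, skewness and location-dependent exponents do not improve it. In contrast, $O(\epsilon^{-3}\ln d)$ terms suffice to match all tail dependence coefficients.

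## 1 Introduction

Spatial data are often recorded at many locations, and a model for them has to describe the joint tails of many pairs and small groups of variables at once. For a random vector with copula $C$, the limiting upper tail is described by the stable tail dependence function
$$\ell(w_1,\ldots,w_d)=\lim_{n\to\infty}n\{1-C(1-w_1/n,\ldots,1-w_d/n)\},$$
or equivalently by the extreme-value (EV) copula $C_\ell(\mathbf u)=\exp\{-\ell(-\ln u_1,\ldots,-\ln u_d)\}$. The values of $\ell$ at vectors of zeros and ones are the extremal coefficients. The upper tail dependence coefficient $\lambda_U$ of a pair is two minus its extremal coefficient.

One way to obtain tail dependence is to combine a Gaussian process with a common factor (Krupskii et al., 2018; Huser and Wadsworth, 2019). Krupskii (2026) studies the Pareto mixtures $X_i=Z_iP^{1/\nu_i}$, where $P$ has a Pareto-type tail and the exponent varies with the location. That paper derives the EV limit and develops three permutation asymmetric families. It closes by suggesting additive Pareto components as a route to greater flexibility, which raises the question of how many components are needed.

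With constant fields, a sum of Pareto components has a max-linear limit (Einmahl et al., 2012), and these limits are dense among EV copulas (Fougères et al., 2013). With random fields, the limit is a smoothed max-linear model in the sense of Mourahib et al. (2024). Boulin and Bücher (2025, 2026) study linear factor models as a means of dimension reduction for extremes. Denseness does not say whether a number of components much smaller than $d$ can be adequate. Counting parameters does not settle this either, since a single Gaussian field already has $d(d-1)/2$ correlations.

The closest quantitative results that we know concern metric embeddings, because $2(1-\lambda_U)$ is an $L_1$ distance. By Theorem 2 of Eskenazis (2021), these distances can be reproduced within $\epsilon$ using $O(\vartheta^2\epsilon^{-2}\ln d)$ coordinates, where $\vartheta=\ell(1,\ldots,1)$ can be as large as $d$. Abdullah et al. (2015) obtain logarithmic dimension for the Hellinger and related divergences, which do not include the $L_1$ distance. Brinkman and Charikar (2005) and Regev (2013) prove lower bounds for preserving $L_1$ distances with small relative error. These results concern one number for each pair, and their coordinates correspond to components with constant fields.

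In this paper, we find the worst-case error, up to absolute constants, for approximating all $r$-variate margins of an EV copula with $k\le d/8$ components. The fields may be centered Gaussian, or exponentials of log-concave vectors satisfying a moment condition. The lower bound comes from explicit targets that resemble river networks. The matching upper bound holds for every EV copula and does not involve $\vartheta$.

Section 2 defines the model, derives its tail properties and states the main result. Section 3 proves the lower bound. Section 4 proves the upper bound and treats the special case of extremal coefficients. Section 5 discusses the scope of the results, and the Appendix proves a lemma on individual components.

## 2 Additive Pareto mixtures and their tail properties

### 2.1 The model and its special cases

We consider the vector $\mathbf X=(X_1,\ldots,X_d)^\top$ with
$$X_i=\sum_{t=1}^k b_{it}Z_{it}P_t^{1/\nu_{it}},\qquad i\in\{1,\ldots,d\}. \tag{1}$$
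Here $\nu_{it}>0$, $b_{it}\ge0$, and each location has at least one positive loading $b_{it}$. A distribution is called log-concave if it has a log-concave density on some affine subspace. Point masses are included.

**Assumption 1.** The variables $P_1,\ldots,P_k$ and the vectors $\mathbf Z_t=(Z_{1t},\ldots,Z_{dt})^\top$ are mutually independent. Each $P_t$ is positive and continuous, with $z\Pr(P_t>z)\to\xi_t\in(0,\infty)$ as $z\to\infty$. Each $\mathbf Z_t$ is of one of two types:

(a) $\mathbf Z_t$ is centered normal with unit variances and any correlation matrix;

(b) $\mathbf Z_t=\exp(\mathbf V_t)$, where $\mathbf V_t$ is log-concave and $\mathrm E Z_{it}^{\nu_{it}}<\infty$ for all $i$.

Type (a) contains the grouped-$t$ model in Section 3.1 of Krupskii (2026). Type (b) contains the other two families of that paper. In both, $\mathbf V_t=\mathbf Z^*+\boldsymbol\alpha\mathcal V$, where $\mathbf Z^*$ is normal and the independent variable $\mathcal V$ is truncated normal or exponential. In the exponential case the moment condition is $\alpha_i\nu_i<1$; see also Remark 1. Type (b) allows any number of further independent log-concave factors in the exponent, and it allows $\mathbf Z_t\equiv\mathbf 1$.

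Some restriction on the fields is necessary. Every stable tail dependence function has a representation
$$\ell(\mathbf w)=\mathrm E\max_i w_iY_i,\qquad 0\le Y_i\le d,\quad \mathrm EY_i=1 \tag{2}$$
(see Segers, 2012). A single term with an unrestricted field can therefore approximate every EV copula.

### 2.2 Tail properties

Let $\nu_i=\min\{\nu_{it}:b_{it}>0\}$ and define
$$Y_{it}=\zeta_i^{-1}\xi_t\,(b_{it}Z_{it})_+^{\nu_i}\,\mathbf 1\{\nu_{it}=\nu_i\},$$
where $\zeta_i>0$ is chosen so that $\sum_t\mathrm EY_{it}=1$. The following extension of Proposition 1 of Krupskii (2026) uses the standard argument of Breiman (1965).

**Proposition 1.** Under Assumption 1, the stable tail dependence function of $\mathbf X$ is
$$\ell_{\mathbf X}(\mathbf w)=\sum_{t=1}^k\mathrm E\max_i w_iY_{it}. \tag{3}$$

**Proof of Proposition 1:** Discard the locations with $w_i=0$. Let $X_{it}$ be the $t$th summand in (1), and let $q_i=(\zeta_in/w_i)^{1/\nu_i}$. For $s>0$, the event $A_t(s)=\{X_{it}>sq_i\text{ for some }i\}$ equals $\{P_t>n/M_n\}$, where
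$$M_n=\max_i\, n\{(b_{it}Z_{it})_+/(sq_i)\}^{\nu_{it}}.$$
We have $M_n\le M_1$, $\mathrm EM_1<\infty$ and $\xi_tM_n\to\max_i s^{-\nu_i}w_iY_{it}$. Since $z\Pr(P_t>z)$ is bounded, dominated convergence gives
$$n\Pr\{A_t(s)\}\to\mathrm E\max_i s^{-\nu_i}w_iY_{it}.$$

Fix $0<\eta<1/k$. The same argument shows that $B_t=\{|X_{it}|>\eta q_i\text{ for some }i\}$ has probability $O(1/n)$. By independence, at most one $B_t$ occurs outside an event of probability $o(1/n)$. Outside that event, the $A_t(1+k\eta)$ are disjoint and
$$\bigcup_tA_t(1+k\eta)\subseteq\{X_i>q_i\text{ for some }i\}\subseteq\bigcup_tA_t(1-k\eta).$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $n\Pr(X_i>q_i\text{ for some }i)$ converges to the right side of (3). In particular, $n\Pr(X_i>q_i)\to w_i$. Replacing each $q_i$ by the exact $(1-w_i/n)$-quantile thus changes the probability by $o(1/n)$. $\Box$

*Remark 1:* Independence between terms was used only to show that $\Pr(B_t\cap B_{t'})=o(1/n)$. Consider a term from Section 3.3 of Krupskii (2026) with $\alpha_i\nu_i<1$ at some locations and $\alpha_i\nu_i>1$ at all others. It splits into two terms of type (b), one for each group of locations, with the roles of its two factors exchanged. The groups are tail independent by Proposition 4 of that paper. Hence (3) and the lower bounds below remain valid if such a term is counted twice.

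The lower bound uses only the following property of the fields. Informally, if one variable of a term is close to another wherever the first has its mass, then the two are close everywhere.

**Lemma 1.** There is an absolute constant $K\ge1$ such that, under Assumption 1, any two variables $Y=aY_{it}$ and $Y'=a'Y_{i't}$ from the same term, with $a,a'\ge0$, satisfy
$$\min\{\mathrm EY,\ \mathrm E|Y-Y'|\}\le K\,\mathrm E\min\{Y,|Y-Y'|\}.$$

We prove this lemma in Appendix A.

### 2.3 The approximation error

Let $\Delta_r(\ell,\ell')$ be the supremum of $|C_\ell(\mathbf u)-C_{\ell'}(\mathbf u)|$ over all $\mathbf u$ with at most $r$ coordinates different from one. Define
$$\mathrm{Err}(k,d,r)=\sup_\ell\ \inf_{\mathbf X}\ \Delta_r(\ell,\ell_{\mathbf X}),\qquad \varrho(k,d,r)=\frac{\ln r}{\ln(r+k/\ln d)}.$$
The supremum is over all $d$-variate stable tail dependence functions. The infimum is over all models (1) with $k$ terms that satisfy Assumption 1. Our main result is the following.

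**Proposition 2.** There is an absolute constant $c_0>0$ such that, for all integers $2\le r\le d$ and $1\le k\le d/8$,
$$c_0\,\varrho(k,d,r)\le\mathrm{Err}(k,d,r)\le101\,\varrho(k,d,r).$$
The upper bound holds for every $k\ge1$, using only terms with $\mathbf Z_t\equiv\mathbf 1$ and $\nu_{it}=1$.

The two bounds are proved in Sections 3.3 and 4.1. Both proofs work with relative errors. Call $\mathbf w\ge\mathbf 0$ *$r$-sparse* if it has at most $r$ nonzero entries. Then
$$|\ell'-\ell|\le\delta\ell\text{ at all $r$-sparse vectors, with }\delta\le\tfrac12\quad\Longrightarrow\quad\Delta_r(\ell,\ell')\le\delta, \tag{4}$$
$$\Delta_r(\ell,\ell')\le\tfrac1{10}\quad\Longrightarrow\quad|\ell'-\ell|\le4\Delta_r(\ell,\ell')\,\ell\text{ at all $r$-sparse vectors}. \tag{5}$$
For (4), use $|e^{-\ell}-e^{-\ell'}|\le\delta\ell e^{-\ell/2}\le\delta$. For (5), rescale $\mathbf w$ so that $\ell(\mathbf w)=1$. The mean value theorem then gives $|\ell'(\mathbf w)-1|\le\Delta_r/(e^{-1}-0.1)\le4\Delta_r$.

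## 3 The lower bound

### 3.1 Confluences

Let $F_1,\ldots,F_n$ be independent unit Fréchet variables, whose indices we call *sources*. Given a family of nonempty sets $S\subseteq\{1,\ldots,n\}$, assign to each set a location with the variable $|S|^{-1}\max_{a\in S}F_a$. The resulting target is
$$\ell(\mathbf w)=\sum_{a=1}^n\max_{S\ni a}\frac{w_S}{|S|}. \tag{6}$$
If the family has fewer than $d$ sets, we add singletons of new sources to reach dimension $d$.

We call $(S;S_1,\ldots,S_q)$ a *confluence* if these sets belong to the family, $S_1,\ldots,S_q$ partition $S$ into equal parts, and $2\le q\le\max(2,r-1)$. The corresponding margin of (6) is $\sum_j\max(w_S/q,w_{S_j})$.

Fix a target (6) and a model satisfying Assumption 1. Write
$$\eta=100K\Delta_r(\ell,\ell_{\mathbf X}),\qquad \mathbf p_S=(\mathrm EY_{S1},\ldots,\mathrm EY_{Sk}).$$
The probability vector $\mathbf p_S$ records the share of each term in the tail at location $S$. Maxima and minima of vectors are componentwise. The next lemma shows that these shares must reproduce every confluence by themselves, whatever the fields are.

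**Lemma 2.** For every confluence, $\ \|\mathbf p_S-q^{-1}\max_j\mathbf p_{S_j}\|_1\le\eta$.

**Proof of Lemma 2:** The left side is at most two, so we may assume $\Delta_r\le1/10$. Put $\delta=4\Delta_r$ and
$$U_t=qY_{St},\qquad M_t=\max_jY_{S_jt},$$
$$D_t=\mathrm E\Big(\sum_jY_{S_jt}-M_t\Big),\qquad D_t'=\mathrm E|U_t-M_t|.$$
We have $\sum_t\mathrm EU_t=q$. Since $q\le r$, (3) and (5) give $\sum_t\mathrm EM_t\ge q(1-\delta)$. We also have
$$\sum_t\mathrm E\max(U_t,M_t)\le q(1+2\delta).$$
If $q<r$, this follows from (5) at $(w_S;w_{S_1},\ldots,w_{S_q})=(q;1,\ldots,1)$, where the target equals $q$. If $q=r=2$, apply (5) at $(2;1,0)$ and $(2;0,1)$, where the target equals two, and use $\max(u,y_1,y_2)\le\max(u,y_1)+\max(u,y_2)-u$.

Since $|u-m|=2\max(u,m)-u-m$, we obtain
$$\sum_tD_t\le q\delta,\qquad\sum_tD'_t\le5q\delta. \tag{7}$$

Now fix $t$, drop it from the notation, and write $Y_j=Y_{S_jt}$. Let $e_j=\mathrm E\min(Y_j,|Y_j-U|)$. At each outcome, bound this minimum by its second argument for one largest $Y_j$, and by its first argument for the others. This gives $\sum_je_j\le D+D'$.

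Let $J=\{j:\mathrm E|Y_j-U|\le Ke_j\}$. By Lemma 1, $\mathrm EY_j\le Ke_j$ for $j\notin J$. Choose $j^*\in J$ with the smallest $e_j$, or choose any $j^*$ if $J$ is empty. For $j\in J\setminus\{j^*\}$,
$$\mathrm EY_j\le\mathrm E\min(Y_j,Y_{j^*})+\mathrm E|Y_j-Y_{j^*}|\le\mathrm E\min(Y_j,Y_{j^*})+2Ke_j.$$
Moreover, $\sum_{j\ne j^*}\min(Y_j,Y_{j^*})\le\sum_jY_j-M$. Hence
$$0\le\sum_j\mathrm EY_j-\max_j\mathrm EY_j\le\sum_{j\ne j^*}\mathrm EY_j\le D+2K(D+D').$$
Together with $|\mathrm EU-\sum_j\mathrm EY_j|\le D+D'$, this yields
$$|\mathrm EU-\max_j\mathrm EY_j|\le4K(D+D').$$
Sum over $t$, divide by $q$ and use (7). The result is at most $24K\delta\le\eta$. $\Box$

### 3.2 River networks

A *tree of height zero* is a singleton. A *tree of height $h$* with root $S$ consists of a confluence $(S;S_1,\ldots,S_q)$ and trees of height $h-1$ rooted at the $S_j$. We write $\mathbf p_a$ for $\mathbf p_{\{a\}}$.

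The next result says that the index of a term nearly identifies the source. Forcing a coordinate to reveal successive branches of a recursive construction is also the idea behind the argument of Regev (2013).

**Proposition 3.** Under Assumption 1, suppose that the family defining (6) contains a tree of height $h$ whose root $S$ has $m$ sources. Then
$$k\ \ge\ \Big\|\max_{a\in S}\mathbf p_a\Big\|_1\ \ge\ m(1-h\eta). \tag{8}$$

**Proof of Proposition 3:** The first inequality holds because all entries are at most one. For the second, put $\mathbf v_S=|S|^{-1}\max_{a\in S}\mathbf p_a$. At a confluence, $\mathbf v_S=q^{-1}\max_j\mathbf v_{S_j}$, so Lemma 2 gives
$$\|\mathbf p_S-\mathbf v_S\|_1\le\eta+\frac1q\sum_j\|\mathbf p_{S_j}-\mathbf v_{S_j}\|_1.$$
By induction, $\|\mathbf p_S-\mathbf v_S\|_1\le h\eta$ at the root. Since $\|\mathbf p_S\|_1=1$, (8) follows. $\Box$

**Corollary 1.** Let $\ell$ be the target (6) for the complete binary tree with $2^H$ sources. Every model satisfying Assumption 1 with $k\le2^{H-1}$ terms has
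$$\Delta_2(\ell,\ell_{\mathbf X})\ge\frac1{200K\log_2(4k)}.$$

**Proof of Corollary 1:** Apply (8) to a subtree with $2k\le m<4k$. Then $h\eta\ge1/2$ and $h=\log_2m$. $\Box$

### 3.3 Dependence on the number of locations

To obtain the factor $\ln d$, we take many trees and add a location for every pair of sources.

**Lemma 3.** Suppose that the family contains $N$ disjoint trees of height $h\ge1$, each with $m\ge2$ sources, and all two-element sets of their sources. If $h\eta\le1/8$, then $\ln N\le7k/\sqrt m$.

**Proof of Lemma 3:** Consider one tree. Assign each term $t$ to a source $a$ of this tree that maximizes $p_{at}$, and let $G_a$ be the set of terms assigned to $a$. By (8),
$$\sum_a|G_a|=k,\qquad\sum_a\Big(1-\sum_{t\in G_a}p_{at}\Big)\le\frac m8.$$
Fewer than half of the sources have $|G_a|>2k/m$, and fewer than half have $\sum_{t\in G_a}p_{at}<3/4$. Select a source with neither property from each tree.

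Put $\tau=8k/m$. For a selected source $a$, let $\mathbf n_a$ be the integer vector with entries $\lfloor\tau p_{at}\rfloor$. Then
$$\tau\ge\|\mathbf n_a\|_1\ge3\tau/4-|G_a|\ge\tau/2.$$
If two selected sources had $\mathbf n_a=\mathbf n_{a'}$, we would have $\|\min(\mathbf p_a,\mathbf p_{a'})\|_1\ge1/2$. However, $(\{a,a'\};\{a\},\{a'\})$ is a confluence, so Lemma 2 gives
$$\|\min(\mathbf p_a,\mathbf p_{a'})\|_1=2-\|\max(\mathbf p_a,\mathbf p_{a'})\|_1\le2\eta\le1/4.$$
The $N$ integer vectors are therefore distinct, and
$$N\le\sum_{\mathbf n\in\{0,1,\ldots\}^k}m^{\tau-\|\mathbf n\|_1}=m^\tau(1-1/m)^{-k}.$$
Thus $\ln N\le(k/m)(8\ln m+2)\le7k/\sqrt m$. $\Box$

**Proof of the lower bound in Proposition 2:** Let $q$ be the largest power of two not exceeding $\max(2,r-1)$, so that $q\ge\sqrt r$. For any power of two $m\ge2$, build a tree on $m$ sources by merging $q$ sets at a time, with possibly fewer at the root. This tree has fewer than $2m$ sets, and its height satisfies
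$$h\le1+2\ln m/\ln r. \tag{9}$$

Put $x=k/\ln d$. Let $m_0$ be the least power of two exceeding $784(1+x)^2$, so that $m_0\le2^{11}(1+x)^2$.

First suppose that $d\ge(2m_0)^4$. Use the family of Lemma 3 with $m=m_0$ and $N=\lceil d^{1/4}\rceil$. It has $n=Nm\le\sqrt d$ sources and at most $2n+n(n-1)/2\le n^2\le d$ sets. Since $7k/\sqrt m<\frac14\ln d\le\ln N$, Lemma 3 forces $h\eta>1/8$ for every model.

Next suppose that $d<(2m_0)^4$. Use one tree, where $m$ is the power of two with $2k\le m<4k$. It has fewer than $8k\le d$ sets, and (8) forces $h\eta\ge1/2$ for every model.

In both cases, $m\le(2m_0)^4\le2^{48}(1+x)^8\le(r+x)^{56}$. By (9) and $\varrho\le1$, we have $h\le113/\varrho$. Consequently,
$$\Delta_r(\ell,\ell_{\mathbf X})=\frac{\eta}{100K}\ge\frac{1}{800Kh}\ge\frac{\varrho}{10^5K}.$$
We may take $c_0=1/(10^5K)$. $\Box$

## 4 The upper bound

### 4.1 Approximation of all $r$-variate margins

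With $\mathbf Z_t\equiv\mathbf 1$, $\nu_{it}=1$, standard Pareto factors and $\sum_tb_{it}=1$, formula (3) becomes
$$\ell_{\mathbf X}(\mathbf w)=\sum_{t=1}^k\max_iw_ib_{it}. \tag{10}$$

**Proposition 4.** Let $2\le r\le d$, $0<\delta\le1/20$ and $k\ge r^{5/\delta}\ln d$. For every $d$-variate stable tail dependence function $\ell$, there is a model (10) with $\Delta_r(\ell,\ell_{\mathbf X})\le6\delta$.

The construction samples over many scales and merges points that concern different locations. Both devices are familiar from $\ell_1$ sketching; see Li et al. (2021). Here each location keeps its own range of scales, which makes the sampled values bounded and permits a union bound over all margins. The last step is Maurey's empirical method, as in Eskenazis (2021).

**Proof of Proposition 4:** Take $\mathbf Y$ as in (2), and put $T=4\delta^{-1}\ln r$ and $R=e^T$. By homogeneity, it suffices to consider $r$-sparse vectors $\mathbf w$ with $\max_iw_i=1$. These satisfy $\ell(\mathbf w)\ge1$. Write $f_{\mathbf w}(\mathbf x)=\max_iw_ix_i$.

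*Step 1: truncation.* Take the product of the distribution of $\mathbf Y$ and the measure $z^{-2}\,\mathrm dz$ on $(0,\infty)$. Let $\mu$ be its image under
$$x_i=zY_i\,\mathbf 1\{1\le zY_i\le R\},\qquad i=1,\ldots,d,$$
restricted to $\mathbf x\ne\mathbf 0$. Then $\mu(x_i>0)=1-1/R\le1$. We claim that
$$T\ell(\mathbf w)\le\int f_{\mathbf w}\,\mathrm d\mu\le(1+\delta)T\ell(\mathbf w). \tag{11}$$

The substitution $u=\ln z$ gives
$$\int f_{\mathbf w}\,\mathrm d\mu=\mathrm E\int_{\mathbb R}\max_i\big[w_iY_i\mathbf 1\{u\in J_i\}\big]\,\mathrm du,\qquad J_i=[-\ln Y_i,\ T-\ln Y_i],$$
where indices with $w_iY_i=0$ are omitted. Let $M=\max_iw_iY_i$. Keeping only a maximizing index gives an inner integral of $TM$, which proves the first inequality in (11).

For the second, suppose $M>0$ and let $J=[-\ln(rM),\ T-\ln(M/r)]$. The integral over $J$ is at most $(T+2\ln r)M$. Outside $J$, index $i$ contributes at most
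$$w_iY_i\Big\{\ln_+\frac{Y_i}{rM}+\ln_+\frac{M}{rY_i}\Big\}\le\frac{Y_i+M}{er}.$$
Here we used $\ln_+y\le y/e$, $w_iY_i\le M$ and $w_i\le1$. Summing over the support of $\mathbf w$ and taking expectations bounds these contributions by $\{1+\ell(\mathbf w)\}/e\le\ell(\mathbf w)$. Since $2\ln r+1\le\delta T$, (11) follows.

*Step 2: merging.* Put $\theta=\delta/r$. Let $\mathbf A$ be the componentwise maximum of a Poisson process with intensity $\theta\mu$, with $\mathbf A=\mathbf 0$ if there are no points. Set $g(\mathbf w)=\mathrm Ef_{\mathbf w}(\mathbf A)$.

Bounding the maximum over the points by their sum gives $g(\mathbf w)\le\theta\int f_{\mathbf w}\,\mathrm d\mu$. The set $\{f_{\mathbf w}>0\}$ has $\mu$-measure at most $r$. Restricting to the event that it contains exactly one point gives $g(\mathbf w)\ge e^{-\theta r}\theta\int f_{\mathbf w}\,\mathrm d\mu$. Therefore
$$(1-\delta)\,\theta T\ell(\mathbf w)\le g(\mathbf w)\le(1+\delta)\,\theta T\ell(\mathbf w). \tag{12}$$
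In particular, $g(\mathbf w)\ge1/r$. Also, $0\le f_{\mathbf w}(\mathbf A)\le R$.

*Step 3: sampling.* Let $\mathbf A_1,\ldots,\mathbf A_k$ be independent copies of $\mathbf A$. The Chernoff bound gives
$$\Pr\Big\{\Big|\frac1k\sum_tf_{\mathbf w}(\mathbf A_t)-g(\mathbf w)\Big|>\delta g(\mathbf w)\Big\}\le2\exp\Big\{-\frac{\delta^2k\,g(\mathbf w)}{3R}\Big\}. \tag{13}$$

Let $H=\lceil r/\delta\rceil$, and consider the grid of those $\mathbf w$ whose entries are multiples of $1/H$. It has at most $(dH)^r$ elements. For $\delta\le1/20$,
$$\ln(2dH)\le\ln(4d^2/\delta)\le\delta^{-1}\ln d,\qquad 3r^2\delta^{-3}\le r^{1/\delta}.$$
Since $R=r^{4/\delta}$, the assumption on $k$ implies $\delta^2k/(3rR)\ge r\ln(2dH)$. The probabilities (13) thus sum to less than one over the grid. By (12), there is a realization for which
$$(1-\delta)^2\le\frac{\sum_tf_{\mathbf w}(\mathbf A_t)}{k\theta T\,\ell(\mathbf w)}\le(1+\delta)^2 \tag{14}$$
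at every grid point.

Set $b_{it}=A_{it}/\sum_{t'}A_{it'}$. The grid contains the unit vectors, so (14) also bounds these denominators. Since $\{(1+\delta)/(1-\delta)\}^2\le1+5\delta$, we obtain $|\ell_{\mathbf X}-\ell|\le5\delta\ell$ on the grid.

Finally, round any $\mathbf w$ under consideration down to the grid. By (2), this decreases each stable tail dependence function by an amount in $[0,\delta]$. Hence $|\ell_{\mathbf X}-\ell|\le6\delta\ell$ at all $r$-sparse vectors, and (4) completes the proof. $\Box$

**Proof of the upper bound in Proposition 2:** Put $x=k/\ln d$. If $x<r^{100}$, then $101\varrho\ge1$ and the bound is trivial. Otherwise, Proposition 4 with $\delta=5\ln r/\ln x$ gives an error of at most $30\ln r/\ln x\le60\varrho$. $\Box$

**Corollary 2.** Let $2\le r\le d$ and $0<\epsilon\le c_0/2$. The least $k$ with $\mathrm{Err}(k,d,r)\le\epsilon$ satisfies
$$\min\big\{d/8,\ r^{c_0/(2\epsilon)}\ln d\big\}\le k\le\big\lceil r^{30/\epsilon}\ln d\big\rceil.$$

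**Proof of Corollary 2:** The upper bound is Proposition 4 with $\delta=\epsilon/6$. For the lower bound, put $y=r^{c_0/(2\epsilon)}\ge r$. If $k\le d/8$, Proposition 2 gives $k/\ln d\ge y^2-r\ge y$. $\Box$

*Remark 2:* Proposition 2 also holds if all terms come from any one of the three families of Krupskii (2026), subject to Assumption 1. Take equal exponents and equal skewness parameters at all locations, and let all correlations tend to one. Then (3) converges to (10), uniformly on bounded sets.

*Remark 3:* The lower bound needs some restriction on $k$. Applying Step 3 directly to $\mathbf A=\mathbf Y$, with $R=d$ and $g=\ell$, gives an error of at most $6\delta$ once $k\ge3rd\,\delta^{-3}\ln d$. For fixed $r$ and $a>0$, the lower bound therefore cannot extend to $k$ of order $d^{1+a}$.

### 4.2 The special case of extremal coefficients

The exponential dependence on the accuracy disappears if only the extremal coefficients are to be matched.

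**Proposition 5.** Let $2\le r\le d$, $0<\delta\le1/20$ and $k\ge5r^2\delta^{-3}\ln d$. For every $d$-variate $\ell$, some model (10) reproduces all extremal coefficients of at most $r$ locations with relative error at most $5\delta$. In particular, it reproduces all upper tail dependence coefficients within $10\delta$.

**Proof of Proposition 5:** We use a model with zero-one spectral vectors and the same extremal coefficients, as in Schlather and Tawn (2002). In Step 1, set $x_i=\mathbf 1\{zY_i\ge1\}$ instead. Then $\mu(x_i>0)=1$, and $\int f_{\mathbf w}\,\mathrm d\mu=\ell(\mathbf w)$ for every zero-one vector $\mathbf w$.

There are at most $d^r$ nonzero $r$-sparse vectors of this form. For them, (12) and (13) hold with both $T$ and $R$ replaced by one, and $g(\mathbf w)\ge0.95\,\delta/r$. The probabilities (13) sum to at most $2d^r\exp\{-0.95\,\delta^3k/(3r)\}<1$. Normalizing the loadings as after (14) proves the claim. $\Box$

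## 5 Conclusion

We have determined how far additive Pareto components can improve the limiting tails of Pareto-mixture copulas. Under Assumption 1 and for $k\le d/8$, the worst-case error for bivariate margins is of order $1/\ln(2+k/\ln d)$. A number of terms logarithmic in $d$ is thus necessary and sufficient for a fixed small error, but further gains in accuracy are exponentially expensive. Tail dependence coefficients do not reveal this cost, because they can be matched with far fewer terms.

The constants were not optimized, and the value obtained for $c_0$ is very small. The results concern EV limits and worst-case targets. It remains open whether stationary targets on a planar grid allow a faster rate, and what the corresponding error is at finite thresholds.

## A Appendix: proof of Lemma 1

The claim is immediate if $Y$ or $Y'$ vanishes identically. Otherwise, rescale both so that $\mathrm EY=1$. Let $Q$ be the probability measure with density $Y$, and let $\gamma>0$ be any upper bound for
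$$\mathrm E\min(Y,|Y-Y'|)=\mathrm E_Q\min(1,|Y'/Y-1|).$$

Put $c_1=\frac34\{1-\Phi(4)\}$, where $\Phi$ is the standard normal distribution function, and put $K=226/c_1$. If $\gamma>c_1/112$, then $\mathrm EY\le K\gamma$. It thus suffices to prove $\mathrm E|Y-Y'|\le K\gamma$ when $\gamma\le c_1/112$.

Let $L=\ln(Y'/Y)$, with $\ln0=-\infty$. Markov's inequality gives $Q(|e^L-1|>4\gamma)\le1/4$, and hence
$$Q(|L|\le8\gamma)\ge3/4. \tag{15}$$

### A.1 Log-concave terms

For a term of type (b), $Q$ is an exponential tilt of the distribution of $\mathbf V_t$, and $L$ is an affine function of $\mathbf V_t$. Both operations preserve log-concavity, so $L$ is log-concave under $Q$.

The lemma of Borell (1974) states that a log-concave variable with $Q(|L|\le u)=\pi_0>1/2$ satisfies
$$Q(|L|>su)\le\pi_0\{(1-\pi_0)/\pi_0\}^{(s+1)/2},\qquad s\ge1.$$
By (15), $Q(|L|>8\gamma s)\le e^{(1-s)/2}$ for all $s\ge0$. Since $Y>0$ almost surely and $8\gamma\le1/4$,
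$$\mathrm E|Y-Y'|\le\mathrm E_Q(e^{|L|}-1)\le8\gamma\int_0^\infty e^{8\gamma s+(1-s)/2}\,\mathrm ds\le53\gamma.$$

### A.2 Normal terms

For a term of type (a), $Y$ is proportional to $Z_+^{\nu}$ and $Y'$ to $(Z')_+^{\nu'}$. We may write $Z'=\rho Z+\sigma G$, where $\sigma=(1-\rho^2)^{1/2}$ and $Z,G$ are independent standard normal variables. Put $s=(1+\nu)^{1/2}$.

Under $Q$, the variable $Z$ has the chi distribution with $1+\nu$ degrees of freedom, while $G$ remains standard normal and independent of $Z$. Thus $\mathrm E_QZ^2=s^2$ and $\mathrm E_Q(Z')^2\le s^2$.

*Step 1: the exponents are close.* Write $(Z,G)=W(\cos\Theta,\sin\Theta)$. Under $Q$, the radius $W$ and the angle $\Theta$ are independent, and $W^2/2$ is gamma distributed with shape $\kappa=1+\nu/2$. By Stirling's inequality, the density of $\ln W$ is at most
$$2\kappa^\kappa e^{-\kappa}/\Gamma(\kappa)\le(2\kappa/\pi)^{1/2}\le s.$$
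Given $\Theta$, the variable $L$ is either $-\infty$ or $(\nu'-\nu)\ln W$ plus a constant. If $\nu'\ne\nu$, (15) therefore gives $3/4\le16\gamma s/|\nu'-\nu|$. In all cases,
$$|\nu'-\nu|\le22\gamma s. \tag{16}$$

Define $g_v=(Z')_+^v/\mathrm E(Z')_+^v$ for $v>0$. The quantity $\mathrm E|\partial_vg_v|$ is at most the standard deviation of $\ln Z'$ under the measure with density $g_v$. Let $\psi'$ be the trigamma function, which satisfies $\psi'(y)\le y^{-1}+y^{-2}$. Then
$$\mathrm E|\partial_vg_v|\le\tfrac12\big[\psi'\{(1+v)/2\}\big]^{1/2}\le\tfrac12\{6/(1+v)\}^{1/2}.$$
Integrating over $v$ and using (16), we find
$$\mathrm E|g_{\nu'}-g_\nu|\le\sqrt6\,|\nu'-\nu|/s\le54\gamma. \tag{17}$$

*Step 2: the event $Z'\ge Z$ is not rare.* If $\rho\le0$, then $Q(Y'=0)\ge1/2$, contrary to (15). Hence $\rho>0$.

We claim that $\sigma\le2/s$. This is clear if $\nu\le1$ or $\sigma=0$. Otherwise, (16) gives $\nu'\ge s^2/4$. By (15) and Markov's inequality, the event $\{|L|\le8\gamma,\ Z'\le2s\}$ has $Q$-probability at least $1/2$. Given $Z$, this event confines $Z'$ to an interval of length at most $2s\cdot16\gamma/\nu'\le128\gamma/s$. The conditional density of $Z'$ is at most $1/(\sigma\sqrt{2\pi})$, so $\sigma\le103\gamma/s\le2/s$.

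Since $1-\rho\le\sigma^2$, we have $Z'\ge Z$ whenever $Z>0$ and $G\ge\sigma Z$. Therefore
$$Q(Z'\ge Z)\ge Q(Z\le2s)\,Q(G\ge4)\ge c_1. \tag{18}$$

*Step 3: comparison of the means.* Write $Y'=\omega g_{\nu'}$, where $\omega=\mathrm EY'$, and put $u=56\gamma/c_1\le1/2$. By (17) and Markov's inequality,
$$Q(|g_{\nu'}-g_\nu|>uY)+Q(|Y'-Y|>uY)\le55\gamma/u<c_1.$$
By (18), with positive $Q$-probability neither event occurs and $Z'\ge Z$. At such an outcome $g_\nu\ge Y>0$, and so
$$\omega(1-u)Y\le\omega g_{\nu'}=Y'\le(1+u)Y.$$
It follows that $\omega\le1+4u$. Finally, $(Y-Y')_+\le\min(Y,|Y-Y'|)$, which gives
$$\mathrm E|Y-Y'|=2\,\mathrm E(Y-Y')_++\omega-1\le2\gamma+4u\le K\gamma.\qquad\Box$$
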